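\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Optimal approximation guarantees in model predictive control\\ via hidden near-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear optimal control problems are usually solved by local search, which returns a Karush-Kuhn-Tucker (KKT) point. The hidden invexity theorem of Baayen and Postek compares such a point with the controls whose outputs lie in a certain tangent cone, and leaves the other controls open. We give a guarantee that covers all controls, in terms of the largest angle $\Theta$ by which outputs can leave the cone. For quadratic tracking, the worst ratio between the cost of a KKT point and the global minimum is exactly $\sec^2\Theta$, for every system. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees a smaller ratio under a given bound on $\Theta$, so local search is an optimal approximation method. For systems with quadratic friction, such as pipe networks, we compute the worst ratio from the range of the flows alone. It is $9/8$ if flows vary by a factor of two, regardless of the horizon and the size of the network.
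\end{abstract}

\section{Introduction}

Operators of canals, pipelines and power plants use model predictive control (MPC) to keep flows and levels near prescribed values. The dynamics are nonlinear, and the time available for computation rarely allows more than a local search. One would like to know how much worse than the global optimum the resulting KKT point can be, and whether another fast method could do better.

Baayen and Postek \cite{BP} addressed the first question for \emph{regular} MPC (rMPC) problems. In these, a convex function $f$ is composed with a control-to-output map $T$ whose Jacobian is invertible on the admissible set $U$. Their main theorem states that a KKT point $u^*$ minimizes $f\circ T$ on
\begin{equation}\label{eq:V}
V(u^*)=\{u\in U: T(u)-T(u^*)\in\mathcal T_Y(T(u^*))\},
\end{equation}
where $\mathcal T_Y$ is the tangent cone of $Y=T[U]$. When control bounds are active, the global minimizer may lie outside $V(u^*)$, and the theorem then gives no bound on the loss.

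Other work gives conditions under which there is no loss at all. One may assume that $Y$ is convex \cite{FHLW}, test the boundary in the case of two degrees of freedom \cite{BHij}, or require the residual to be small compared with a radius of curvature of $Y$ \cite{Chavent,BHa}. Guarantees for residuals of any size call for a scale-free measure of non-convexity. Two such measures are the tangential cone condition \cite{HNS} and $(\varepsilon,\delta)$-regularity \cite{BLPW,HL}, both introduced to prove convergence of iterative methods. We do not know of earlier work that determines the best achievable approximation ratio in terms of such a measure.

Here we determine this ratio. Following a point of view familiar from submodular maximization \cite{HSK}, we treat stationary points as approximate solutions. We make three contributions.
\begin{enumerate}[(a)]
\item For nonlinear analysis, we extend the guarantee of \cite{BP} from $V(u^*)$ to all of $U$, without assuming that $T$ or its Jacobian is invertible. For quadratic tracking this gives the exact worst ratio $\sec^2\Theta$ of each system. This step is elementary.
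\item For mathematical optimization, we prove that every ratio below $\sec^2\Theta$ is NP-hard to achieve, already for rMPC problems on a box. The guarantee is therefore the best possible one, for KKT points and for all polynomial-time algorithms.
\item For optimal control, we find the exact worst ratio for dissipative systems with quadratic friction whose flows vary by a factor of at most $\chi$. It equals $(\chi+1)^2/(4\chi)$ for $\chi\le3$, and it is finite precisely for $\chi<17$.
\end{enumerate}

Section~\ref{sec:problems} describes the problem class and the angle $\Theta$. Section~\ref{sec:main} contains the main theorem, which covers (a) and (b), and its proof. Section~\ref{sec:networks} treats flow networks.

\section{Well-posed MPC problems}\label{sec:problems}

We study the problem
\begin{equation}\label{eq:P}
\min_{x,u}\ f(g(x,u))\quad\text{subject to}\quad c(x,u)=0,\quad d(u)\le0, \tag{$\mathcal P$}
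\end{equation}
with states $x\in\mathbb R^m$, controls $u\in\mathbb R^n$, and any number of outputs $y=g(x,u)$. We write $U=\{u:d(u)\le0\}$ and call $(c,d,g)$ the \emph{system}. Norms without a subscript are Euclidean.

\begin{defn}\label{def:wp}
Let $f,g,c,d$ be continuously differentiable near the feasible points. Problem \eqref{eq:P} is \emph{well-posed} if
\begin{enumerate}
\item each $u\in U$ determines exactly one solution $x(u)$ of $c(x,u)=0$,
\item the matrix $\nabla_xc(x(u),u)$ is invertible for each $u\in U$,
\item the function $f$ is convex.
\end{enumerate}
It is a \emph{tracking problem} if, in addition, $f(y)=\|y-y^t\|^2$ for some target $y^t$.
\end{defn}

These are three of the eight conditions that define rMPC problems in \cite{BP}. We do not need a constraint qualification for $d$, a rank condition on $\nabla_uc$, or output controllability. Weights and quadratic control penalties can be included in a tracking problem through $g$.

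Put
\[
T(u)=g(x(u),u),\qquad J=f\circ T,\qquad J_{\min}=\inf_UJ .
\]
The implicit function theorem provides the Jacobian $D_uT$, and the KKT points of \eqref{eq:P} correspond to those of minimizing $J$ subject to $d(u)\le0$.

\begin{defn}
For $u^*\in U$, let
\[
\mathcal F(u^*)=\{h:\nabla d_i(u^*)^Th\le0\text{ whenever }d_i(u^*)=0\},\qquad K(u^*)=D_uT(u^*)\,\mathcal F(u^*).
\]
For $u\in U$ and the \emph{chord} $v=T(u)-T(u^*)$, define $\theta(u^*,u)\in[0,\pi/2]$ by
\[
\dist(v,K(u^*))=\|v\|\sin\theta(u^*,u),
\]
with $\theta(u^*,u)=0$ if $v=0$. The \emph{shadow angle} of the system is $\Theta=\sup_{u^*,u\in U}\theta(u^*,u)$.
\end{defn}

The cone $K(u^*)$ is polyhedral, hence closed and convex. We write $K(u^*)^\circ$ for its polar cone. The number $\sin\Theta$ is the least $\varepsilon\ge 0$ such that $\nu^Tv\le\varepsilon\|\nu\|\|v\|$ for all $u^*$, all chords $v$ from $u^*$, and all $\nu\in K(u^*)^\circ$. This is the $(\varepsilon,\infty)$-regularity of \cite{BLPW,HL}, with $K(u^*)^\circ$ in the role of the normal cone.

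If $U$ is convex, then $D_uT(u^*)(u-u^*)\in K(u^*)$. The next two examples use this to bound $\Theta$.

\begin{exmp}\label{ex:tcc}
Let $U$ be convex, and suppose that the tangential cone condition of \cite{HNS} holds on $U$:
\[
\|T(u)-T(u^*)-D_uT(u^*)(u-u^*)\|\le\eta\,\|T(u)-T(u^*)\|.
\]
Then $\sin\Theta\le\eta$.
\end{exmp}

\begin{exmp}
Let $U$ be convex, and let $G$ be a linear model with $\|D_uT(u)h-Gh\|\le\delta\|Gh\|$ for all $u\in U$ and all $h$, where $\delta<1$. For $h=u-u^*$, both $D_uT(u^*)h$ and $v=\int_0^1D_uT(u^*+th)h\,dt$ lie within $\delta\|Gh\|$ of $Gh$. Hence $\Theta\le2\arcsin\delta$.
\end{exmp}

In an rMPC problem with injective $T$ and compact $U$, the map $T$ is a diffeomorphism onto its image, so $K(u^*)=\mathcal T_Y(T(u^*))$. The set \eqref{eq:V} is then $\{u:\theta(u^*,u)=0\}$. In general the two cones differ; see \cite{LKB} for this phenomenon in smooth parametrizations. Injectivity does not follow from the rMPC conditions as stated in the arXiv text of \cite{BP}, and the theorem there needs it.

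\begin{exmp}
Let $U=[1,2]\times[0,2\pi]$, $T(u)=(u_1\cos u_2,u_1\sin u_2)$ and $y^t=(3/2,-1/2)$. Then $u^*=(3/2,0)$ is a KKT point with $J(u^*)=1/4$, whereas $J_{\min}=0$. The point $T(u^*)$ is interior to the annulus $Y$, so $V(u^*)=U$. The cone $K(u^*)$ is only a half-plane.
\end{exmp}

\section{Hidden near-convexity}\label{sec:main}

\subsection{The main result and its consequences}

An algorithm \emph{achieves ratio} $\rho$ on a class of tracking problems if, for each problem in the class, it returns $u\in U$ with $J(u)\le\rho J_{\min}$. It need not recognize whether a problem belongs to the class. We set $\sec^2(\pi/2)=\infty$. The following theorem is proved in Section~\ref{sec:proof}.

\begin{thm}\label{thm:main}
For well-posed problems the following statements hold.
\begin{enumerate}[(i)]
\item Let $u^*$ be a KKT point, and let $f-\frac\mu2\|\cdot\|^2$ be convex for some $\mu\ge0$. For every $u\in U$, with $v=T(u)-T(u^*)$,
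\begin{equation}\label{eq:general}
J(u)-J(u^*)\ge\frac\mu2\|v\|^2-\|\nabla f(T(u^*))\|\,\|v\|\sin\theta(u^*,u).
\end{equation}
In a tracking problem,
\begin{equation}\label{eq:tracking}
J(u)\ge J(u^*)\cos^2\theta(u^*,u).
\end{equation}
\item For every system and all $u^*,u\in U$ with $\theta(u^*,u)>0$, there is a target for which $u^*$ is a KKT point, $J(u^*)>0$, and \eqref{eq:tracking} is an equality. Thus $\sec^2\Theta$ is the least $\rho\ge1$ such that $J(u^*)\le\rho J_{\min}$ for all targets and all KKT points.
\item Fix $0<\vartheta<\pi/2$ and $1\le\rho<\sec^2\vartheta$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves ratio $\rho$ on the tracking problems with $\Theta\le\vartheta$. This remains true for rMPC problems in which $U$ is a box and $T$ is an injective, real-analytic map with lower triangular Jacobian, given by an explicit formula in sums, products and rational powers.
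\end{enumerate}
\end{thm}

The first corollary is immediate from \eqref{eq:general}.

\begin{cor}
A KKT point $u^*$ minimizes $J$ on the set
\[
\{u\in U:\ 2\|\nabla f(T(u^*))\|\sin\theta(u^*,u)\le\mu\|T(u)-T(u^*)\|\}.
\]
\end{cor}

For rMPC problems with injective $T$ this set contains $V(u^*)$, so we recover the theorem of \cite{BP}. Requiring it to be all of $U$ gives a small-residual condition of the kind found in \cite{Chavent,BHa}. The bound \eqref{eq:tracking} continues to apply when that condition fails. Its loss is of second order in the nonlinearity. In Example~\ref{ex:tcc} with $\eta<1$, the triangle inequality gives the ratio $(1+\eta)^2/(1-\eta)^2$, whereas \eqref{eq:tracking} gives $1/(1-\eta^2)$. For $\eta=1/3$ these are $4$ and $9/8$.

The second corollary shows that an exact KKT point is not needed.

\begin{cor}\label{cor:pg}
Consider a tracking problem on a box $U$ with $\Theta<\pi/2$. Suppose that $\nabla J$ is $\Lambda$-Lipschitz on $U$ and that $\|D_uT(u)h\|\ge\varsigma\|h\|$ for all $u\in U$ and all $h$, where $\varsigma>0$. Then the projected gradient iterates with step size $1/\Lambda$, started at any $u_0\in U$, satisfy
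\[
\sqrt{J(u_k)}\le\sec\Theta\,\bigl(\sqrt{J_{\min}}+\iota_k\bigr)+\iota_k,\qquad\iota_k=\frac1\varsigma\sqrt{\frac{2\Lambda J(u_0)}k}.
\]
\end{cor}

\begin{proof}
Step $j$ decreases $J$ by at least $\frac\Lambda2\|u_{j+1}-u_j\|^2$, so some $j<k$ has $\|u_{j+1}-u_j\|^2\le2J(u_0)/(\Lambda k)$. Put $r=\nabla J(u_{j+1})-\nabla J(u_j)+\Lambda(u_j-u_{j+1})$. Then $\|r\|\le2\varsigma\iota_k$, and $r-\nabla J(u_{j+1})$ is normal to $U$ at $u_{j+1}$. Choose $z$ with $2D_uT(u_{j+1})^Tz=r$ and $\|z\|\le\iota_k$. For the target $y^t+z$, the point $u_{j+1}$ is a KKT point, so \eqref{eq:tracking} applies. Shifting the target by $z$ changes $\sqrt J$ by at most $\iota_k$ at every control, and $J(u_k)\le J(u_{j+1})$.
\end{proof}

In the instances used for (iii), $\Lambda$, $1/\varsigma$ and $\max_UJ$ are polynomially bounded, and $J_{\min}$ is bounded away from zero. On these instances, polynomially many gradient steps therefore achieve any fixed ratio above $\sec^2\vartheta$, while any fixed ratio below it is NP-hard. In the worst case, neither restarts nor convex relaxations of polynomial size improve on a single local search. Letting $\vartheta\to\pi/2$ also shows that the rMPC conditions alone permit no constant ratio in polynomial time, unless $\mathrm P=\mathrm{NP}$.

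\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Parts (i) and (ii).}
Write $y^*=T(u^*)$, $K=K(u^*)$ and $\theta=\theta(u^*,u)$, and let $w$ be the projection of $v$ onto $K$. By Farkas' lemma, $u^*$ is a KKT point if and only if $-\nabla f(y^*)\in K^\circ$. In that case
\[
\nabla f(y^*)^Tv\ge\nabla f(y^*)^T(v-w)\ge-\|\nabla f(y^*)\|\,\|v\|\sin\theta .
\]
Together with $f(y^*+v)\ge f(y^*)+\nabla f(y^*)^Tv+\frac\mu2\|v\|^2$, this gives \eqref{eq:general}. In a tracking problem we have $\mu=2$ and $\|\nabla f(y^*)\|^2=4J(u^*)$. The right side of \eqref{eq:general} is then at least $-J(u^*)\sin^2\theta$, which proves \eqref{eq:tracking}.

For (ii) we move the target along a normal direction, a known way of producing spurious stationary points \cite{Christof}. If $\theta>0$, the unit vector $\nu=(v-w)/\|v-w\|$ lies in $K^\circ$ and satisfies $\nu^Tv=\|v\|\sin\theta$. Take $y^t=y^*+r\nu$ with $r=\|v\|/\sin\theta$. Then $u^*$ is a KKT point, $J(u^*)=r^2$, and $J(u)=\|v-r\nu\|^2=r^2\cos^2\theta$.

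\medskip
The rest of the section proves (iii). We construct a set $Y$ bounded above by the graph of a function. The graph has a ridge of slope nearly $\tan\vartheta$ if a constraint satisfaction problem is solvable, and it is almost flat near the target otherwise. The main difficulty is to bound the shadow angle for \emph{all} pairs of points. A chord may start down one ridge and end high on another, and the two slopes could then add up. We prevent this by building the function from norms that are very close to Euclidean.

\paragraph{The construction.}
A \emph{Label Cover} instance consists of a bipartite graph, finite alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. The graph has $N$ left vertices, all of degree $\Delta$, and no isolated vertices. A labeling assigns $a_i\in\Sigma$ to each left vertex $i$ and $b_j\in\Sigma'$ to each right vertex $j$. It satisfies the edge $e=(i,j)$ if $\pi_e(a_i)=b_j$. We use the following consequence of the PCP theorem and the parallel repetition theorem.

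\begin{thm}[\cite{ALMSS,Raz}; see \cite{Feige} for regular instances]\label{thm:lc}
For every $\sigma>0$ there are alphabets for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction $\sigma$ of the edges.
\end{thm}

Taking $N$ disjoint copies of an instance, we may assume that the number of left vertices is a perfect square. Let $q>1$ be rational, and let $i(e)$ be the left end of $e$. For vectors $w,s\ge0$ indexed by the $n_0=N|\Sigma|$ pairs $k=(i,a)$, define
\begin{equation}\label{eq:F}
W_{e,b}(w)=\Bigl(\sum_{a:\,\pi_e(a)=b}w_{i(e),a}^q\Bigr)^{1/q},\qquad
F(w)=\frac1\Delta\sum_j\Bigl(\sum_{b\in\Sigma'}\Bigl(\sum_{e\ni j}W_{e,b}(w)\Bigr)^q\Bigr)^{1/q},
\end{equation}
and $\phi(s)=\sqrt{F(s^2)}$. Powers of vectors are taken componentwise. Measuring a labeling by a norm of its averaged projections is an idea from \cite{DS}, and reductions from Label Cover to norm maximization appear in, \emph{e.g.}, \cite{GRSW}. The particular nesting in \eqref{eq:F} is chosen for the following two properties.

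\begin{enumerate}[(F1)]
\item $F$ is nondecreasing, positively homogeneous and subadditive, because it is a composition of monotone norms. By Minkowski's inequality, $F(w)\le\sum_i\|w_i\|_q\le\|w\|_1$, where $w_i=(w_{i,a})_{a\in\Sigma}$.
\item The function $z\mapsto F(z^{1/q})$ is concave. Indeed, each $W_{e,b}(z^{1/q})^q$ is linear in $z$, and the functions $(t_e)_e\mapsto(\sum_et_e^{1/q})^q$ and $t\mapsto t^{1/q}$ are concave and nondecreasing on nonnegative arguments.
\end{enumerate}

Both $F$ and $\phi$ are positive and real-analytic on the open positive orthant. For $s>0$ and $\beta=\nabla F(s^2)$, property (F1) and Euler's identity give
\begin{equation}\label{eq:beta}
0\le\beta_k\le1,\qquad\phi(s)^2=\sum_k\beta_ks_k^2,\qquad\partial_k\phi(s)=\frac{\beta_ks_k}{\phi(s)}.
\end{equation}
In particular $\nabla\phi(s)\ge0$, $\|\nabla\phi(s)\|\le1$ and $\nabla\phi(s)^Ts=\phi(s)$.

Given an angle $\vartheta_0\in(0,\pi/2)$ with $\tau=\tan\vartheta_0$, and given $0<\ell<N^{-1/2}$, put
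\begin{equation}\label{eq:plant}
U_0=[\ell,N^{-1/2}]^{n_0},\qquad U=U_0\times[0,1],\qquad T(s,\xi)=\bigl(s,\ \xi(1+\tau\phi(s))\bigr).
\end{equation}
We take $c(x,u)=x-T(u)$ and $g(x,u)=x$. The map $T$ is injective. Its Jacobian is lower triangular with diagonal $(1,\dots,1,1+\tau\phi(s))$, and the inverse of the Jacobian has norm at most $1+\tau$. Since $\nabla_xc$ is the identity and $U$ is a box, every tracking problem for this system is an rMPC problem.

\paragraph{The shadow angle.}
Fix $\delta>0$, put $\kappa=1+1/\delta$, and choose $q>1$ so close to $1$ that
\begin{equation}\label{eq:q}
(2q-1)\kappa^{2q-2}\le1+\delta^2 .
\end{equation}
We write $h=h_+-h_-$ for the splitting of a vector into its positive and negative parts. The key estimate says that, along a rising chord, the linearization error of $\phi$ is essentially bounded by the increasing coordinates alone.

\begin{lem}\label{lem:key}
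Let $s,s'>0$ satisfy $\phi(s')\ge\phi(s)$, and let $h=s'-s$. Then
\[
\mathcal E:=\phi(s')-\phi(s)-\nabla\phi(s)^Th\le\|h_+\|+2\delta\|h\|.
\]
\end{lem}

\begin{proof}
The function $(r^{2q}-1)/q-(r^2-1)$ and its derivative vanish at $r=1$. By \eqref{eq:q}, its second derivative is at most $2\delta^2$ on $[0,\kappa]$. Hence
\begin{equation}\label{eq:scalar}
1+\frac{r^{2q}-1}q\le r^2+\delta^2(r-1)^2\qquad(0\le r\le\kappa).
\end{equation}
Let $S=\{k:s'_k\le\kappa s_k\}$. Let $\tilde s$ agree with $s'$ on $S$ and with $s$ off $S$, so that $r_k=\tilde s_k/s_k\in(0,\kappa]$. The concave function in (F2) lies below its tangent plane at $z=s^{2q}$. With $\beta=\nabla F(s^2)$, this fact, \eqref{eq:beta} and \eqref{eq:scalar} give
\[
F(\tilde s^2)\le\sum_k\beta_ks_k^2\Bigl(1+\frac{r_k^{2q}-1}q\Bigr)\le\sum_k\beta_k\tilde s_k^2+\delta^2\|h\|^2 .
\]
By (F1), $F(s'^2)\le F(\tilde s^2)+\sum_{k\notin S}(s_k'^2-s_k^2)$. Since $\beta_k\le1$, we obtain $\phi(s)\le\phi(s')\le\Omega$, where $\Omega>0$ is defined by
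\[
\Omega^2=\sum_{k\in S}\beta_ks_k'^2+\sum_{k\notin S}s_k'^2+\delta^2\|h\|^2 .
\]
It follows from \eqref{eq:beta} that
\[
\mathcal E=\phi(s')-\frac1{\phi(s)}\sum_k\beta_ks_ks'_k\le\Omega-\frac1\Omega\sum_{k\in S}\beta_ks_ks'_k .
\]
For $k\notin S$ we have $0<s'_k\le(1+\delta)h_k$. Therefore
\begin{align*}
\Omega\,\mathcal E&\le\sum_{k\in S}\beta_ks'_kh_k+\sum_{k\notin S}s_k'^2+\delta^2\|h\|^2\\
&\le(1+\delta)\Bigl(\sum_{k\in S}\beta_ks'_k(h_k)_++\sum_{k\notin S}s'_k(h_k)_+\Bigr)+\delta^2\|h\|^2\\
&\le(1+\delta)\,\Omega\|h_+\|+\delta\,\Omega\|h\|.
\end{align*}
The last step uses the Cauchy--Schwarz inequality, $\beta_k^2\le\beta_k$, and $\delta\|h\|\le\Omega$. Dividing by $\Omega$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:angle}
For every Label Cover instance, the system \eqref{eq:plant} satisfies $\sin\Theta\le\sin\vartheta_0+2\tau\delta$.
\end{lem}

\begin{proof}
Let $u^*=(s,\xi)$ and $u=(s',\xi')$, and write the chord as $v=(h,\zeta)$ with $h=s'-s$. Let $\mathcal F_0$ be the cone of feasible directions of the box $U_0$ at $s$. It contains both $h$ and $h_+$.

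If $0<\xi<1$, then $K:=K(u^*)=\mathcal F_0\times\mathbb R$. If $\xi=0$, then $K=\mathcal F_0\times[0,\infty)$ and $\zeta\ge0$. In both cases $v\in K$. So let $\xi=1$. Then
\[
K=\{(h',\zeta'):h'\in\mathcal F_0,\ \zeta'\le\tau\nabla\phi(s)^Th'\},\qquad\zeta\le\tau(\phi(s')-\phi(s)).
\]
Put $t=\tau\nabla\phi(s)^Th$. We have $(h,t)\in K$, and also $(h_+,0)\in K$ because $\nabla\phi(s)\ge0$. If $\zeta\le t$, then $v\in K$. Assume from now on that $\zeta>t$.

Suppose that $\zeta\le0$. Then $-\tau\|h\|\le t<\zeta\le0$. Both $v$ and $(h,t)$ lie in the planar sector between $(h,0)$ and $(h,-\tau\|h\|)$, whose opening is $\vartheta_0$. Thus $\theta(u^*,u)\le\vartheta_0$.

Suppose that $\zeta>0$. Then $\phi(s')>\phi(s)$, and Lemma~\ref{lem:key} gives $\zeta-t\le\tau\|h_+\|+2\tau\delta\|h\|$. Comparing $v$ with $(h,t)$ and with $(h_+,0)$, we find
\[
\dist(v,K)\le\min\Bigl\{\tau\|h_+\|,\ \sqrt{\|h_-\|^2+\zeta^2}\Bigr\}+2\tau\delta\|v\|.
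\]
The square of the minimum is at most the weighted mean
\[
\cos^2\vartheta_0\,\tau^2\|h_+\|^2+\sin^2\vartheta_0\,(\|h_-\|^2+\zeta^2)=\sin^2\vartheta_0\,\|v\|^2.\qedhere
\]
\end{proof}

\paragraph{Flatness in no-instances.}
The exponent $q$ depends on $\delta$ only, and not on the alphabets. We are therefore free to choose $\sigma$ after $q$.

\begin{lem}\label{lem:no}
For all $q>1$ and $\epsilon>0$ there is $\sigma>0$ such that every no-instance satisfies $\phi(s)^2\le\epsilon^2(\|s\|^2+1)$ on $U_0$.
\end{lem}

\begin{proof}
Let $\gamma=1-1/q$. Choose $M$ with $M^{-\gamma}\le\epsilon^2$, and then $\sigma$ with $M\sigma^\gamma\le\epsilon^2$. Let $w=s^2$, so that $0\le w_{i,a}\le1/N$. Call a left vertex $i$ \emph{heavy} if $\|w_i\|_1>M/N$. For such a vertex,
\[
\|w_i\|_q\le\|w_i\|_1^{1-\gamma}N^{-\gamma}\le M^{-\gamma}\|w_i\|_1 .
\]
Let $w'$ be $w$ with the blocks of the heavy vertices set to zero. By (F1), $F(w)\le\epsilon^2\|s\|^2+F(w')$.

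The vectors $p_i=Nw'_i/M$ have total mass at most one. So do the vectors $P_j$ defined by
\[
P_{j,b}=\frac1{\deg j}\sum_{e\ni j}\ \sum_{a:\,\pi_e(a)=b}p_{i(e),a}.
\]
Let $\mathbb E_j$ denote the average over right vertices with weights $\deg j/(N\Delta)$. Label each $i$ at random, giving label $a$ probability at least $p_{i,a}$, and label each $j$ with a maximizer of $P_{j,b}$. The expected fraction of satisfied edges is at least $\mathbb E_j\|P_j\|_\infty$, which is therefore at most $\sigma$. Bound each $W_{e,b}(w')$ by the corresponding $1$-norm, and apply Jensen's inequality:
\[
F(w')\le M\,\mathbb E_j\|P_j\|_q\le M\,\mathbb E_j\|P_j\|_\infty^\gamma\le M\sigma^\gamma\le\epsilon^2.\qedhere
\]
\end{proof}

\paragraph{Part (iii).}
Given $\vartheta$ and $\rho$, we fix constants in the following order. Choose $\vartheta_0\in(0,\vartheta)$ with rational tangent $\tau$ and $\rho\cos^2\vartheta_0<1$. Choose $\delta>0$ with $\sin\vartheta_0+2\tau\delta\le\sin\vartheta$, and a rational $q>1$ satisfying \eqref{eq:q}. Put $\lambda=\tau/(1+\tau^2)\le1/2$, and choose a rational $\epsilon\in(0,\lambda]$ with $2\tau\epsilon<1$ and
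\begin{equation}\label{eq:gap}
\rho\,(\cos^2\vartheta_0+\epsilon^2)<(1-2\tau\epsilon)^2 .
\end{equation}
Finally, take $\sigma$ from Lemma~\ref{lem:no}.

To an instance from Theorem~\ref{thm:lc} we associate, in polynomial time, the system \eqref{eq:plant} with $\ell=\epsilon/n_0$ and the target $y^t=(0,\dots,0,2)$. Lemma~\ref{lem:angle} gives $\Theta\le\vartheta$. The cost is
\[
J(s,\xi)=\|s\|^2+\bigl(2-\xi(1+\tau\phi(s))\bigr)^2 .
\]

In a yes-instance, take a labeling that satisfies all edges. Its indicator vector $w$, with $w_{i,a_i}=1$ and all other entries zero, has $F(w)=\Delta^{-1}\sum_j\deg j=N$. Set $s_{i,a_i}=\lambda N^{-1/2}$ and all other entries of $s$ equal to $\ell$. Then $s\in U_0$, $\|s\|^2\le\lambda^2+\epsilon^2$, and $\phi(s)\ge\lambda$ by (F1). With $\xi=(1+\tau\lambda)/(1+\tau\phi(s))$ we get
\[
J_{\min}\le\lambda^2+\epsilon^2+(1-\tau\lambda)^2=\cos^2\vartheta_0+\epsilon^2 .
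\]

In a no-instance, every control has $\|s\|\ge1$ or, by Lemma~\ref{lem:no}, $\phi(s)\le2\epsilon$. Hence $J_{\min}\ge(1-2\tau\epsilon)^2$.

By \eqref{eq:gap}, we can tell the two cases apart by running an algorithm of ratio $\rho$ and evaluating $J$ at its output to a fixed precision. A polynomial-time algorithm of ratio $\rho$ would thus imply $\mathrm P=\mathrm{NP}$. \qed

\medskip
It remains to justify the remark after Corollary~\ref{cor:pg}. Formula \eqref{eq:F} has fixed depth and fixed exponents. On $U_0$, each of its intermediate quantities is identically zero or lies between an inverse polynomial and a polynomial in the instance size. So $J$ and its first two derivatives are polynomially bounded. We may take $\varsigma=1/(1+\tau)$, and $\phi(s)\le\|s\|$ implies $J_{\min}\ge\cos^2\vartheta_0$.

\section{Application to flow networks}\label{sec:networks}

We now turn Theorem~\ref{thm:main} into explicit numbers for a class of physical models. Consider a network with levels $H$ at the nodes and flows $Q$ on the edges. An implicit Euler discretization on a staggered grid reads
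\begin{align*}
S\,\frac{H^j-H^{j-1}}{\Delta t}+EQ^j&=\text{an affine function of }u,\\
L\,\frac{Q^j-Q^{j-1}}{\Delta t}-E^TH^j+\diag(\kappa)\,Q^j|Q^j|&=\text{an affine function of }u .
\end{align*}
Here $j$ is the time step, $E$ is the incidence matrix, $S$ and $L$ are positive diagonal matrices of storage and inertia coefficients, $\kappa$ is the vector of friction coefficients, and $Q|Q|$ is taken componentwise. This describes pipes with Darcy--Weisbach friction. It also describes canals, if the convective term of the Saint-Venant equations is dropped and the channel geometry is frozen in the coefficients.

Multiply step $j$ by $\varrho^j$, where $\varrho\in(0,1]$ is a discount factor, and stack the vectors $x^j=(H^j,Q^j)$. The result has the following form.

\begin{defn}
A \emph{friction problem} is a tracking problem with convex $U$ and
\[
c(x,u)=Ax+\diag(k)\,x|x|-Bu-b,\qquad g(x,u)=\Bigl(\bigl(\sqrt{k_i\bar x_i}\,x_i\bigr)_{i:\,k_i>0},\ Px+Ru\Bigr),
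\]
where $k\ge0$, $\bar x>0$, and where $x^TAx>0$ and $x^TAx\ge2\|Px\|^2$ for all $x\ne0$. A control $u\in U$ is \emph{$\chi$-confined} if $\bar x_i\le x_i(u)\le\chi\bar x_i$ whenever $k_i>0$.
\end{defn}

The map $x\mapsto c(x,u)$ is continuously differentiable and strongly monotone, so Definition~\ref{def:wp} is satisfied. For the network, the terms with $E$ cancel in $x^TAx$. With $M=\diag(S,L)$, $\|z\|_M^2=z^TMz$ and $x^0:=0$, we get
\[
x^TAx=\frac1{\Delta t}\sum_j\varrho^j(x^j)^TM(x^j-x^{j-1})\ge\frac1{2\Delta t}\sum_j\varrho^j\Bigl((1-\varrho)\|x^j\|_M^2+\|x^j-x^{j-1}\|_M^2\Bigr).
\]
The definition therefore covers every objective
\[
\sum_j\varrho^j\Bigl(\sum_e\kappa_e\bar Q_e^j\,(Q_e^j-\hat Q_e^j)^2+\|H^j-\hat H^j\|_W^2\Bigr)+\|R_0u-\hat r\|^2,\qquad0\preceq W\preceq\frac{1-\varrho}{4\Delta t}S,
\]
with reference flows $\bar Q>0$, arbitrary targets $\hat Q,\hat H,\hat r$, and an arbitrary matrix $R_0$.

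\begin{thm}\label{thm:friction}
Let $u^*$ be a $\chi$-confined KKT point of a friction problem. Then $J(u^*)\le\Gamma(\chi)J(u)$ for every $\chi$-confined $u\in U$, where
\[
\Gamma(\chi)=\begin{cases}
\dfrac{(\chi+1)^2}{4\chi},&1\le\chi\le3,\\[2ex]
\dfrac8{9-\chi},&3\le\chi\le5,\\[2ex]
\dfrac{(\chi+7)^3}{(\chi+1)(17-\chi)^2},&5\le\chi<17.
\end{cases}
\]
No smaller constant is valid for all friction problems, and no finite constant is valid if $\chi\ge17$.
\end{thm}

Suppose, for instance, that all admissible controls keep the flows between $100$ and $200$~m$^3$/s. Then every KKT point is within $12.5\%$ of the global minimum. For the range from $100$ to $120$~m$^3$/s, the loss is below $0.84\%$. These figures do not depend on the targets, the horizon, the grid or the topology of the network.

\begin{proof}
We first prove the bound. Let $x^*=x(u^*)$ and $\xi=x(u)-x^*$, and define $e$ by $D_ux(u^*)(u-u^*)=\xi+e$. Both the linearized dynamics and the difference of the exact dynamics have right side $B(u-u^*)$. Subtracting one from the other gives
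\begin{equation}\label{eq:error}
(Ae)_i+2k_ix_i^*e_i-k_i\xi_i^2=0\qquad\text{for all }i.
\end{equation}
Let $v$ be the chord, and write $D_uT(u^*)(u-u^*)=v+\varepsilon$. This vector lies in $K(u^*)$. On the outputs with $k_i>0$ we have $(v_i,\varepsilon_i)=\sqrt{k_i\bar x_i}\,(\xi_i,e_i)$; there we put $a_i=x_i^*/\bar x_i$ and $a_i'=x_i(u)/\bar x_i$. On the remaining outputs $\varepsilon$ equals $Pe$; there we put $a_i=a_i'=1$. Multiply \eqref{eq:error} by $e_i$, sum, and use $e^TAe\ge2\|Pe\|^2$. This yields
\begin{equation}\label{eq:energy}
\sum_i\bigl(2a_i\varepsilon_i^2-(a_i'-a_i)\varepsilon_iv_i\bigr)\le0,\qquad a_i,a_i'\in[1,\chi],
\end{equation}
where the sum runs over all outputs.

We bound all summands from below by one quadratic form, as in the proof of the Kantorovich inequality in \cite{DM}. Let $\omega=\chi-1$, take $\alpha,\beta,\gamma$ from the table, and put $\lambda=2-\alpha>0$.
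\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc|c}
&\alpha&\beta&\gamma&\eta^2:=(\beta^2+4\lambda\gamma)/(2\lambda+\beta)^2\\\hline
0\le\omega\le2&2/(2+\omega)&\omega^2/(2+\omega)&\omega^2/(4+2\omega)&\omega^2/(2+\omega)^2\\
2\le\omega\le4&\omega/4&\omega/2&\omega/4&\omega/8\\
4\le\omega<16&(8+\omega)/12&\omega/2&3\omega^2/(32+4\omega)&54\omega^2/(8+\omega)^3
\end{array}
\]
In each row $4\alpha\gamma=(\omega-\beta)^2$, $0\le\beta\le\omega/2$ and $\beta\le2\gamma$. We claim that the $i$th summand of \eqref{eq:energy} is at least $\lambda\varepsilon_i^2-\beta\varepsilon_iv_i-\gamma v_i^2$. The difference is
\[
(2a_i-2+\alpha)\varepsilon_i^2+(\beta+a_i-a_i')\varepsilon_iv_i+\gamma v_i^2 .
\]
It is affine in $(a_i,a_i')$, so it suffices to check the discriminant at the four corners of $[1,\chi]^2$. At $(1,1)$ and $(\chi,\chi)$ we use $\beta^2\le(\omega-\beta)^2=4\alpha\gamma$. At $(1,\chi)$ the discriminant vanishes. At $(\chi,1)$ we need $(\omega+\beta)^2\le4(\alpha+2\omega)\gamma$, which follows from $\beta\le2\gamma$. This proves the claim.

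Summing and completing the square, we obtain
\[
\Bigl\|v+\varepsilon-\frac{2\lambda+\beta}{2\lambda}\,v\Bigr\|\le\eta\,\Bigl\|\frac{2\lambda+\beta}{2\lambda}\,v\Bigr\|.
\]
Since $K(u^*)$ is a cone containing $v+\varepsilon$, it follows that $\sin\theta(u^*,u)\le\eta$. In each row $1/(1-\eta^2)=\Gamma(\chi)$; for the last row, use $(8+\omega)^3-54\omega^2=(2+\omega)(16-\omega)^2$. The bound now follows from \eqref{eq:tracking}.

For sharpness, let $0<\omega<16$. We use three states, with $a=(1,\chi,1)$ and $a'=(\chi,1,1)$. Take a vector $r$ and a probability vector $p$ from the next table, in which $m_l=\sum_ip_i(1+r_i)^l$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|cc|cc}
&r&p\text{ proportional to}&m_1&m_2\\\hline
0<\omega\le2&(\frac\omega2,-\frac\omega{2\chi},0)&(1,\chi,0)&1&\frac{(\chi+1)^2}{4\chi}\\
2\le\omega\le4&(1,-\frac13,-1)&(4+\omega,\,36-9\omega,\,4\omega-8)&1&\frac8{8-\omega}\\
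4\le\omega<16&\frac{3\omega}{8+\omega}(1,0,-1)&(6,\,0,\,2+\omega)&\frac{2(2+\omega)(16-\omega)}{(8+\omega)^2}&\frac{4(2+\omega)}{8+\omega}
\end{array}
\]
Substitution shows that $m_2/m_1^2=\Gamma(\chi)$ and that
\[
\sum_ip_i(a_i'-a_i)r_i=2\sum_ip_ia_ir_i^2>0 .
\]
Multiply $r$ by a factor slightly below one, so that the first sum exceeds the second. Then perturb $p$ and $a_3'$ so that all $p_i>0$ and $a_3'>1$. If the perturbation is small, the strict inequality persists, and $m_2/m_1^2$ is as close to $\Gamma(\chi)$ as we wish.

Put $\xi=a'-a$, $k_i=p_i/\xi_i^2$, $e_i=r_i\xi_i$ and $\psi_i=k_i(\xi_i^2-2a_ie_i)$. The strict inequality says that $\psi^Te>0$. Hence
\[
A=I-\frac{ee^T}{e^Te}+\frac{\psi\psi^T}{\psi^Te}
\]
is positive definite, and $Ae=\psi$. Let $U=[0,1]$, $\bar x=(1,1,1)$, $P=0$, $R=0$, and
\[
b=Aa+\diag(k)\,a^2,\qquad B=A\xi+\diag(k)\,(a'^2-a^2).
\]
Then $x(0)=a$ and $x(1)=a'$, so the controls $0$ and $1$ are $\chi$-confined. Moreover, $Ae=\psi$ is equation \eqref{eq:error}, so $D_ux(0)=\xi+e$. The cone $K(0)$ is the ray through $(\sqrt{k_i}\,\xi_i(1+r_i))_i$, and the chord is $(\sqrt{k_i}\,\xi_i)_i$. Thus $\sec^2\theta(0,1)=m_2/m_1^2$. Theorem~\ref{thm:main}(ii) gives a target for which $0$ is a KKT point and $J(0)/J(1)=m_2/m_1^2$. The last statement follows because $\Gamma(\chi)\to\infty$ as $\chi\uparrow17$.
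\end{proof}

Theorem~\ref{thm:friction} has three limitations. Confinement is a hypothesis on the two trajectories being compared, and is not imposed as a constraint. The extremal examples are friction problems, but we do not claim that they arise from physical networks. Finally, the weights in the objective are tied to the friction, so pure level tracking for the full Saint-Venant equations, as in the experiment of \cite{BP}, is not covered. Theorem~\ref{thm:main} applies to that problem whenever it is well-posed, but its shadow angle has to be estimated separately.

\end{document}
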